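# How Much Throughput Does Biased Max-Pressure Guarantee in Partially-Connected Transportation Systems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased Max-Pressure (B-MP) is a signal policy for networks with switch-over delay, designed to run alongside fixed-time signals. We ask what fraction of capacity it guarantees when $k\ge1$ of $n$ intersections remain fixed-time. We work with point queues, probabilistic routing, and phases closed under taking subsets. We assume constant bounds on intersection size, on ratios of service rates, and on a vehicle's expected visits to any one movement. We prove that B-MP is strongly stable up to a load of order $1/(k\log 2n)$, for every topology and route length. We also construct networks in which its queues grow linearly, with positive probability, at load $O(1/(k\log(2n/k)))$. The worst-case fraction is therefore $\Theta(1/(k\log n))$ for $k\le n^{1-\varepsilon}$. In particular, one fixed-time intersection can remove almost all of the capacity, but only in an exponentially large network. For fully connected networks in the same class, the worst-case fluid evacuation time of max-pressure is $\Theta(\log n)$ times the optimum.

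## 1. Introduction

A city upgrades its traffic signals a few at a time, so an adaptive policy must share the network with older controllers for many years. Hsieh, Liu, Jiao, Hou, Zhang and Kumar [1] designed B-MP for this setting. It follows the Max-Pressure rule [2, 3], but favors the current phase so that little time is lost in switching. They state that it is throughput-optimal even when some intersections follow fixed-time plans.

The two kinds of intersection differ in one important way. A max-pressure signal holds vehicles back when the downstream queue is longer, while a fixed-time signal keeps sending them. A fixed-time signal can thus turn many short queues into one long queue, which then takes priority downstream.

This paper asks how much damage $k$ such signals can do. If a few legacy signals could cause unlimited loss in a network of given size, gradual deployment would have no guarantee. If the loss depended only on $k$, one could ignore the size of the city. We show that the answer lies between the two: the worst-case loss factor is linear in $k$ and logarithmic in $n$.

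Our contributions, for the bounded networks of Definition 2, are as follows.

- B-MP is strongly stable at every load below $c/(k\log 2n)$, wherever the fixed-time intersections are placed.
- This is tight up to a constant factor for $1\le k\le n^{1-\varepsilon}$. The matching networks have one route and at most three movements per intersection. They also show that the optimality statement of [1] fails for partially-connected systems.
- The guarantee extends to weighted queue lengths and, in the fluid model, to arbitrary non-idling legacy controllers.
- With no fixed-time intersections and no arrivals, max-pressure empties the fluid model within a factor $O(\log n)$ of the optimal time, and this is tight.

Section 2 reviews related work. Section 3 gives the model and Section 4 states the main theorem. Sections 5 and 6 prove its two halves. Section 7 gives the extensions, and Section 8 concludes.

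## 2. Related Work

Max-pressure scheduling is due to Tassiulas and Ephremides [2]. Varaiya [3] adapted it to signals, and Dai and Lin [4] analyzed its fluid model. See [5] for a recent survey. Partial deployment has been studied by simulation in [6]. Barman and Levin [7] study the throughput and placement of a limited-deployment variant. Our results concern the policy and model of [1], and we make no claim about that variant.

In overlay networks, back-pressure can lose throughput because legacy nodes hide congestion and mislead its routing decisions [8, 9]. Liang and Modiano [9] restore rate stability with a different algorithm. In our model the controller makes no routing decisions.

The closest instability result is due to Bramson, D'Auria and Walton [10]. They show that MaxWeight, which ignores downstream queues, can be transient below capacity, although it is stable on single-route networks with equal mean job sizes. Our construction is built around the priority cycle of Lu and Kumar [11]. Chaining many stages to get instability at low load goes back to Bramson [12]. The spreading of backlog along a route under back-pressure is also well known [13]. We know of no earlier throughput bound for max-pressure in terms of the number of legacy intersections.

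We use the fluid-limit method [14] and the fact that max-pressure fluid dynamics are nonexpansive [15]. Without arrivals or fixed-time signals, these dynamics are the gradient flow of a one-homogeneous function. Known bounds on the extinction time of such flows [16] leave a gap of up to a condition number. Lemma 4 reduces this gap to its logarithm in our setting, and allows fixed-time signals, which destroy the gradient structure.

## 3. System Model

We use the model of [1], writing a single index $e$ for a movement. Time is slotted. Each movement belongs to one intersection and has an unbounded queue $Q_e$. A vehicle served at $e$ independently joins $e'$ with probability $P_{ee'}$, or leaves. The network is open, so
$$G=\sum_{j\ge0}P^j=(I-P)^{-1}$$
is finite. The entry $G_{ee'}$ is the expected number of visits to $e'$ by a vehicle starting at $e$.

External arrivals are bounded and i.i.d., with mean vector $\lambda$. The effective arrival rates are $\lambda^*=G^{\mathsf T}\lambda$. In a green slot, movement $e$ releases $\min\{S_e(t),Q_e(t)\}$ vehicles, where the $S_e(t)$ are bounded and i.i.d. with mean $\mu_e>0$. We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm.

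A *phase* is a set of non-conflicting movements at an intersection. Thus every single movement is a phase, and so is every subset of a phase, including the empty set. A change of phase costs $T_S\ge1$ slots without service.

A *fixed-time* intersection follows a periodic plan. Let $F$ be the set of movements at such intersections. For $f\in F$, let $c_f>0$ be $\mu_f$ times the fraction of time that $f$ is green.

The other intersections are *connected* and run B-MP. The pressure vector is $W=(I-P)Q$, and the pressure of a phase is the sum of $\mu_eW_e$ over its movements. Fix $\alpha,\beta\in(0,1)$ and $\zeta>0$.

**B-MP [1].** Time is divided into superframes. A superframe that starts in state $Q$ lasts $\max\{1,\lceil|Q|^\beta\rceil\}$ slots. At its start, each connected intersection $v$ selects a phase of maximum pressure. It selects again within the superframe when
$$(1+B_v)(\text{current phase's pressure})^+<(\text{maximum pressure})^+ .$$
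Here $B_v=\zeta T_S\min\{1,([\sum_{e\in v}W_e]^+)^{-\alpha}\}$ is evaluated at the last selection. A selection that falls due during a switch-over is made after the first green slot that follows. Ties are broken arbitrarily.

## 4. Capacity Region and Efficiency

For a connected intersection $v$, let $\mathcal S_v$ be the convex hull of the mean service vectors of its phases. Put
$$\mathcal S=\prod_{v\text{ connected}}\mathcal S_v\times\prod_{f\in F}[0,c_f].$$
This set is closed downward in the nonnegative orthant. Define
$$\rho(x)=\min\{r\ge0:x\in r\mathcal S\}\quad(x\ge0),\qquad h(W)=\max_{d\in\mathcal S}d\cdot W .$$
The function $\rho(\cdot)$ is monotone and subadditive, and
$$x\cdot W\le\rho(x)\,h(W)\qquad(x\ge0).\tag{1}$$
The *load* is $\rho=\rho(\lambda^*)$. For the given fixed-time plans, the capacity region is $\{\lambda:\rho\le1\}$. When $\rho<1$, suitable fixed-time plans at the connected intersections stabilize the system [1, Section 4], [3].

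**Definition 1.** The system is *strongly stable* if, from every initial state, $\limsup_{T}T^{-1}\sum_{t<T}\mathbb E|Q(t)|<\infty$. The *efficiency* of B-MP on a network is the supremum of the $r\in[0,1]$ such that B-MP is strongly stable for every arrival law of load less than $r$.

**Definition 2.** Fix $\Gamma\ge3$. A network is *$\Gamma$-bounded* if:

- each intersection has at most $\Gamma$ movements;
- the rates $\mu_e$ ($e\notin F$) and $c_f$ ($f\in F$) are all within a factor $\Gamma$ of each other;
- $G_{ee}\le\Gamma$ for all $e$.

Let $\eta(n,k)$ be the infimum of the efficiency over $\Gamma$-bounded networks with at most $n$ intersections, at most $k$ of them fixed-time.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $1\le k\le n$ and all $\alpha,\beta,\zeta,T_S$ as above,*
$$\frac1{(1+\Gamma^2k)\,(1+\ln(\Gamma^4n))}\le\eta(n,k)\le\frac{C}{k\ln(2n/k)} .$$
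*Hence, for fixed $\Gamma$ and $\varepsilon>0$, $\eta(n,k)=\Theta(1/(k\log n))$ when $1\le k\le n^{1-\varepsilon}$.*

## 5. A Throughput Guarantee

### 5.1 The Fluid Model

**Definition 3.** A *fluid solution* is a Lipschitz pair $(Q,D)$ with $Q\ge0$ and $D(0)=0$ such that, at almost every time, the flow $d=D'$ satisfies:

- **(F1)** $Q'=\lambda-(I-P^{\mathsf T})d$ and $d\in\mathcal S$;
- **(F2)** at each connected $v$, the vector $(d_e)_{e\in v}$ maximizes $\sum_{e\in v}d_eW_e$ over $\mathcal S_v$;
- **(F3)** if $f\in F$ and $Q_f>0$, then $d_f=c_f$.

By (F2), a connected movement with negative pressure carries no flow.

**Lemma 1.** *For all $T,\delta>0$ there is an $x_0$ with the following property. Suppose that under B-MP, $|Q(s)|=x\ge x_0$ at a stopping time $s$. Then, with conditional probability at least $1-e^{-x^{1/4}}$, there is a fluid solution $\bar Q$ on $[0,T]$ with*
$$\sup_{t\le T}\big|Q(s+\lfloor xt\rfloor)/x-\bar Q(t)\big|\le\delta .$$

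*Proof.* See Appendix A. ∎

### 5.2 Proof of the Guarantee

For $Q\ge0$, $Q\ne0$, let $\sigma(Q)=h((I-P)Q)/\|Q\|$. This is positive, because $Q=GW$ forces some $W_e>0$. Let $\sigma_{\min}$ and $\sigma_{\max}$ be its extreme values, and put
$$\chi=\frac{\sigma_{\max}}{\sigma_{\min}},\qquad\kappa=\sum_{f\in F}G_{ff},\qquad K=(1+\kappa)(1+\ln\chi).$$

Fix a fluid solution. Write $y(t)=\|Q(t)\|$, $\sigma(t)=\sigma(Q(t))$ and $\tau=\rho(G^{\mathsf T}Q(0))$. We treat a vehicle that passes a fixed-time signal as if it had just entered the network. Let $\gamma_f=\rho(G_{f\cdot})$, where $G_{f\cdot}$ is row $f$ of $G$, and define
$$m(t)=\rho t+\sum_{f\in F}\gamma_fD_f(t).$$
This bounds the work brought in by true arrivals and by these re-entries.

**Lemma 2.** *At almost every time with $y>0$, we have $y'\le\sigma\,(m'-1)$.*

*Proof.* By (F1), $yy'=W\cdot(\lambda^*-d)$, and $W\cdot\lambda^*\le\rho h(W)$ by (1). If $W_f>0$ then $Q_f>0$, so (F2) and (F3) give
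$$W\cdot d=h(W)-\sum_{f\in F}d_fW_f^-,\qquad W_f^-=\max\{-W_f,0\}.\tag{2}$$
Since $0\le PG\le G$, inequality (1) gives $W_f^-\le(PQ)_f=(PGW)_f\le\gamma_fh(W)$. Combine these and divide by $y$. ∎

**Remark 1.** The sum in (2) is missing from the drift bound in [1, Lemma 1]. That proof evaluates a fixed-time intersection with a service vector $\Sigma^*$ that vanishes on movements of negative pressure, but the actual plan serves them.

Lemma 2 alone does not give a logarithmic bound, because a short burst of re-entries can increase $y$ greatly. The next lemma shows that $\sigma$ is large whenever $y$ has been raised by a small amount of recent work.

**Lemma 3.** *If $s<t$ and $y(t)>0$, then*
$$y(t)-y(s)\le\sigma(t)\,(m(t)-m(s))\qquad\text{and}\qquad y(t)\le\sigma(t)\,(\tau+m(t)).$$

*Proof.* We have $y^2=W\cdot G^{\mathsf T}Q$ and $0\le G^{\mathsf T}Q(t)\le G^{\mathsf T}Q(0)+\lambda^*t$. The second inequality follows from (1).

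For the first, we split the fluid into an old part, present at time $s$, and a new part that has arrived or re-entered since. Service is credited to the new part first.

To make this precise we use the oblique reflection theorem [17], [18, Theorem 7.2]. Let $R=I-A^{\mathsf T}$, where $A\ge0$ has spectral radius less than one, and let $x(\cdot)$ be continuous with $x(s)\ge0$. Then there is a unique continuous nondecreasing $Y$ with $Y(s)=0$ such that $Z=x+RY\ge0$ and $Y_e$ increases only when $Z_e=0$. Moreover, $Y$ is the least nondecreasing function that vanishes at $s$ and satisfies $x+RY\ge0$.

Write $P=P_C+P_F$, where $P_F$ keeps the rows in $F$. Subtract a constant so that $D(s)=0$, and take
$$R=I-P_C^{\mathsf T},\qquad U(r)=\lambda(r-s)+P_F^{\mathsf T}D(r),\qquad x=U-RD .$$
The new part is $Z=U-R(D-Y)$. The old part is $O=Q-Z=Q(s)-RY$.

Restart the reflection problem at any time. Since $U$ is nondecreasing, using the increments of $D$ in place of those of $Y$ keeps $Z$ nonnegative. By minimality, the increments of $Y$ are at most those of $D$. So $Y$ is Lipschitz and $0\le Y'\le d$.

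At almost every time with $Y_e'>0$ we therefore have $Z_e=0$ and $d_e>0$. Then
$$((I-P_C)O)_e=((I-P_C)Q)_e+(P_CZ)_e\ge0,$$
because the first term on the right is $Q_e$ if $e\in F$, and is $W_e\ge0$ otherwise. Hence
$$\tfrac12(\|O\|^2)'=-Y'\cdot(I-P_C)O\le0,$$
and $\|O(t)\|\le y(s)$.

Next, $G^{\mathsf T}R=I+G^{\mathsf T}P_F^{\mathsf T}\ge0$, so $0\le G^{\mathsf T}Z\le G^{\mathsf T}U$. Since $PG\le G$, we also have $\rho(G^{\mathsf T}U(t))\le m(t)-m(s)$. At time $t$, therefore,
$$y(t)^2-y(t)y(s)\le Q\cdot(Q-O)=W\cdot G^{\mathsf T}Z\le(m(t)-m(s))\,h(W).$$
Divide by $y(t)$. ∎

We now show that each dyadic range of $\sigma$ accounts for only a limited amount of time.

**Lemma 4.** *If $y>0$ on $[0,T]$, then $T\le K(\tau+\rho T)$.*

*Proof.* Let $M=\tau+m(T)$. For $r>0$, put
$$\phi(t)=y(t)-r(\tau+m(t)),\qquad\psi(t)=\min\{0,\ \min_{s\le t}\phi(s)\}.$$
If $\sigma(t)\le r$, then $\phi(t)=\psi(t)$ by Lemma 3. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So, almost everywhere on $\{\sigma\le r\}$, Lemma 2 gives
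$$\psi'=\phi'\le\sigma(m'-1)-rm'\le-\sigma .$$
The function $\psi$ is nonincreasing and takes values in $[-rM,0]$. Hence
$$\int_0^T\sigma\,\mathbf 1\{\sigma\le r\}\,dt\le rM .\tag{3}$$
Now integrate the identity
$$1=\frac{\sigma}{\sigma_{\max}}+\int_{\sigma_{\min}}^{\sigma_{\max}}\sigma\,\mathbf 1\{\sigma\le r\}\,\frac{dr}{r^2}$$
over $[0,T]$. By (3), $T\le M(1+\ln\chi)$.

It remains to bound $M$. Let $V=G^{\mathsf T}(Q(0)+\lambda T)$. Then $D(T)\le V$ and $\rho(V)\le\tau+\rho T$. A vehicle at $e$ reaches $f$ with probability $G_{ef}/G_{ff}$, so $G_{ef}G_{fe'}\le G_{ff}G_{ee'}$. It follows that $V_fG_{f\cdot}\le G_{ff}V$, and so $\gamma_fD_f(T)\le G_{ff}(\tau+\rho T)$. Summing over $f$ gives $M\le(1+\kappa)(\tau+\rho T)$. ∎

**Theorem 2.** *In any network of Section 3, B-MP is strongly stable if $\rho<1/K$. In a $\Gamma$-bounded network with $n$ intersections, $k$ of them fixed-time, $\kappa\le\Gamma^2k$ and $\chi\le\Gamma^4n$.*

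*Proof.* By Lemma 4, every fluid solution reaches zero by time $K\tau/(1-K\rho)$. It stays there: otherwise we could apply the same bound just after the start of an excursion, where $\tau$ is arbitrarily small.

Choose $T$ such that all solutions with $|Q(0)|\le2$ are empty at time $T$. In the stochastic system, let $s_0=0$, $x_j=|Q(s_j)|$ and $s_{j+1}=s_j+\max\{1,\lfloor Tx_j\rfloor\}$. Queue increments are bounded, so Lemma 1 with $\delta=1/2$ gives $\mathbb Ex_{j+1}^2\le\frac12\mathbb Ex_j^2+O(1)$. Thus $\sup_j\mathbb Ex_j^2<\infty$. The sum of $|Q|$ over $[s_j,s_{j+1})$ is $O(1+x_j^2)$, and the first $t$ such intervals cover the first $t$ slots. Strong stability follows.

The bound on $\kappa$ is immediate. Let $E\le\Gamma n$ be the number of movements, and let $\nu$ be the smallest rate in Definition 2. Since $W^+\le Q$, we have $h(W)\le\Gamma\nu\sqrt E\,\|Q\|$. Serving the best single movement at each intersection gives $h(W)\ge\nu|W^+|/\Gamma$. Finally, $Q\le GW^+$ and $G_{ee'}\le G_{e'e'}\le\Gamma$, so $\|Q\|\le\Gamma\sqrt E\,|W^+|$. Hence $\chi\le\Gamma^3E$. ∎

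This proves the lower bound in Theorem 1.

**Remark 2.** If $F$ is empty, Lemma 2 gives $y'\le-(1-\rho)\sigma_{\min}$. So the optimality result of [1] does hold for fully connected systems.

## 6. Networks That Attain the Bound

### 6.1 The Construction

Fix $k,L\ge1$ with $J=(3k-2)L\ge100$. There is a single route, which visits each movement once. Arrivals are Bernoulli with rate $\lambda_0=4/J\le0.04$. Each $S_e$ is uniform on $\{0,\dots,2\mu_e\}$. Any two movements at the same intersection conflict.

| Intersection | Movements, with $\mu_e$ in parentheses |
|---|---|
| $v_0$ | $b_0$ (1), $a_0$ (3) |
| $v_i$, $1\le i\le J$ | $b_i$ (1), $a_i$ (3), $g_i$ (3) |
| $v_{J+1}$ | $z$ (2), $g_{J+1}$ (3) |
| each of $k$ fixed-time intersections | three *pumps* (12) |
| every other intersection | one *private* movement (3) |

Each pump is green for $3T_S$ slots in a cycle of $12T_S$ slots, so $c_f=3$. We call the $g_i$ *gates*.

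A *corridor of length $p$ ending at $e$* consists of $p-1$ private movements followed by $e$. The route passes through the following $3k+1$ *sections*, with one pump between consecutive sections.

1. **The entry section.** A corridor of length $N$ ends at $g_1$. It is followed by corridors of length 10 ending at $g_2,\dots,g_{J+1}$.
2. **Blocks $0,1,\dots,3k-2$.** Block 0 contains stage 0. The other blocks contain stages $1,\dots,J$ in order, $L$ to a block.
   - A block starts with a corridor of length 1000 ending at its first $b_i$.
   - Let $p_i$ be the position of $b_i$ in its block. After $b_i$ comes a corridor of length $100p_i$ ending at $a_i$.
   - Then either the block ends, or $b_{i+1}$ follows immediately, so that $p_{i+1}=101p_i+1$.
3. **The terminal.** This is the movement $z$, after which vehicles leave.

Let $\bar p=\max_ip_i\le1001\cdot101^{L-1}$ and $N=10^4\bar p$. Let $N_*=N+10J$ be the length of the entry section. The network is 3-bounded and has at most $C_0k\,101^L$ intersections, for an absolute constant $C_0$. Its load is $5\lambda_0/3<7/J$.

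The mechanism is as follows. Back-pressure spreads a backlog evenly along a corridor, so a long corridor exerts little pressure. Hence $b_i$ has priority over $a_i$, and a platoon must almost entirely pass $b_i$ before it can move on. Meanwhile it keeps the gate $g_i$ closed. Each stage dilutes the platoon by a constant factor, and each pump concentrates it again. A platoon of size $X$ thus closes the entry section for a time of about $JX$, during which a larger platoon accumulates.

### 6.2 Proof of Instability

A stretch of queues is *flat* if they are all equal, and their common value is its *level*. In a *holding state*, the entry section is flat at a level $\theta>0$, $2Q_z>3\theta$, and all other queues are empty. Let $H$ be the holding state with $Q_z=3\theta$ and $|H|=1$. Constants in this subsection may depend on the network.

**Lemma 5.** *From a holding state with mass $x$ in the entry section, there is a fluid solution that reaches $x'H$, for some $x'\ge3x$, within time $O(|Q(0)|)$. Until then $|Q|\ge x$.*

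**Lemma 6.** *Until that time, every fluid solution from the same holding state coincides with the one constructed for Lemma 5.*

*Proofs.* The solution is explicit and piecewise linear. See Appendices B and C. ∎

The next lemma shows that small errors disappear completely in each cycle.

**Lemma 7.** *If $\delta$ is small and $|Q(0)-H|\le\delta$, then every fluid solution reaches a holding state within time $O(\delta)$.*

*Proof.* On a time interval independent of $\delta$, we have $2W_z>3W_{g_{J+1}}$, so $g_{J+1}$ carries no flow. We work on that interval.

Obtain $\xi$ from $Q$ by subtracting the mean of the entry section from each of its queues, and setting the $z$ coordinate to zero. It suffices to show that $\xi$ reaches zero. Let $\hat d_e=\lambda_0(1-q/N_*)$ for the $q$th movement of the entry section, and $\hat d_e=0$ elsewhere. The vector $\lambda-(I-P^{\mathsf T})\hat d$ is constant on the entry section and zero elsewhere, so it is orthogonal to $\xi$. Hence
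$$\tfrac12(\|\xi\|^2)'=-\sum_e((I-P)\xi)_e\,(d_e-\hat d_e).$$

The terms of $z$ and $g_{J+1}$ vanish. A pump $f$ contributes at most $-3Q_f+d_f\|\xi\|$. For all other movements, $((I-P)\xi)_e=W_e$. By (F2), each remaining connected intersection $v$ contributes at most
$$-(1-\lambda_0)\max_{e\in v}W_e^+-(\lambda_0/N_*)\,W_{e(v)}^-,$$
where $e(v)$ is its movement in the entry section. The last term is omitted if it has none.

By telescoping along each section, $\|\xi\|$ is at most a constant times the sum of all these $W_e^+$, $W_{e(v)}^-$ and $Q_f$. So, for some $c>0$, $\|\xi\|'\le-c+\sum_fd_f$ while $\xi\ne0$. Because $g_{J+1}$ carries no flow, each pump carries $O(\delta)$ in total. Thus $\xi$ reaches zero within time $O(\delta)$. ∎

**Theorem 3.** *Start the network of Section 6.1 empty. Under B-MP, with positive probability, $\liminf_{t\to\infty}|Q(t)|/t>0$. In particular, the system is not strongly stable.*

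*Proof.* By Lemmas 5–7, there are $\delta\in(0,1/4)$ and $T$ with the following property. Every fluid solution that starts within $2\delta$ of $H$ reaches some $x'H$ with $x'\ge2.5$ by time $T$, and has $|Q|\ge1/2$ until then.

Call a state $Q$ *good* if $Q/|Q|$ is within $\delta$ of $H$. Apply Lemma 1 at a good state of large size $x$. With probability at least $1-e^{-x^{1/4}}$, the system reaches a good state of size at least $2x$ within $Tx$ slots, and $|Q|\ge x/4$ meanwhile.

Iterate. If the first size is large, the failure probabilities sum to less than one. When no round fails, the sizes $x_j$ at least double, so round $j$ ends within $2Tx_j$ slots of the start of the first round. This gives $\liminf|Q(t)|/t\ge1/(8T)$.

It remains to reach a large good state. With positive probability, all arrivals and services are zero for any prescribed finite time. In such a frozen state, every pump eventually turns green. So does any connected movement that is the only one with positive pressure at its intersection. It can then release exactly one vehicle. Hence, for any integer $\theta$, the following sequence has positive probability.

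1. Admit $3\theta$ vehicles one at a time, moving each to the first queue of block 0.
2. Move them one at a time to $z$.
3. Admit $N_*\theta$ vehicles. As long as a movement of the entry section other than $g_{J+1}$ has pressure at least 2, move one vehicle across it.

Each move in step 3 reduces $\|Q\|^2$ and keeps the pressures in the entry section nonnegative. So the step ends with neighboring queues differing by at most one. The resulting state is good when $\theta$ is large.

Finally, Fatou's lemma gives $\liminf\mathbb E|Q(t)|/t>0$. ∎

*Proof of the upper bound in Theorem 1.* If $1\le k'\le k$ and $C_0k'101^L\le n$, then $\eta(n,k)\le100/(k'L)$. This follows from Theorem 3 when $(3k'-2)L\ge100$, and is trivial otherwise.

If $n\ge101C_0k$, take $k'=k$ and $L=\lfloor\log_{101}(n/(C_0k))\rfloor$. Otherwise $\ln(2n/k)$ is bounded, and we take $L=1$ and $k'=\lfloor n/(101C_0)\rfloor$. If this $k'$ is zero, then $n$ is bounded and the claim is trivial. ∎

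**Remark 3.** At the same demand, this network is stable if all intersections are connected (Remark 2). It is also stable if all follow suitable fixed-time plans (Section 4). The instability comes from mixing the two.

## 7. Extensions

### 7.1 Weighted Queue Lengths

The weighted B-MP of [1, Section 6.1] computes pressures from $q_eQ_e$, with fixed weights $q_e>0$.

**Theorem 4.** *Weighted B-MP is strongly stable if*
$$\rho\,(1+\kappa)\left(1+\ln\chi+\tfrac12\ln(q_{\max}/q_{\min})\right)<1 .$$

*Proof.* Use the weighted pressure for $W$, and the inner product $\sum_eq_ex_ex'_e$ for the queue vectors $Q$, $O$ and $Z$. The proofs of Lemmas 1–4 and Theorem 2 are unchanged. The ratio of $\|(q_eQ_e)_e\|$ to the new $y$ lies between $\sqrt{q_{\min}}$ and $\sqrt{q_{\max}}$. So $\chi$ grows by a factor of at most $\sqrt{q_{\max}/q_{\min}}$. ∎

### 7.2 Other Legacy Controllers

Keep the $c_f$ as reference rates that define the load. Replace (F3) and the constraints $d_f\le c_f$ by a non-idling condition: $\sum_{f\in F}d_f/c_f\ge1$ whenever some queue in $F$ is nonempty. The choice of which queues to serve may be adversarial.

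**Theorem 5.** *If $\rho(1+2\kappa)(1+\ln\chi)<1$, then every such fluid solution empties in time $O(|Q(0)|)$.*

*Proof.* When all queues in $F$ are empty, (2) still holds. Otherwise, use $W\cdot d\ge-\sum_fd_fW_f^-$ together with $\gamma_f\ge1/c_f$ to get
$$y'\le\sigma\Big(\rho+\sum_f\gamma_fd_f\Big)\le\sigma\Big(\rho+2\sum_f\gamma_fd_f-1\Big).$$
So Lemma 2 holds with each $\gamma_f$ doubled. Lemma 3 used neither of the replaced conditions, and remains true after this doubling. Lemma 4 follows with $2\kappa$ in place of $\kappa$. ∎

### 7.3 Evacuation Time

Suppose that all intersections are connected and $\lambda=0$. Emptying the fluid model requires the cumulative flow $G^{\mathsf T}Q(0)$. So the minimum possible time is $\tau$, and a constant flow attains it.

**Theorem 6.** *In a fully connected $\Gamma$-bounded network with $n$ intersections and no arrivals, every fluid solution empties by time $(1+\ln(\Gamma^4n))\,\tau$. There are 3-bounded networks and initial states for which it takes $\Omega(\tau\log n)$.*

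*Proof.* The upper bound is Lemma 4 with $\kappa=\rho=0$.

For the lower bound, take one block with $L$ stages and no gates, so that $n=O(101^L)$. Spread a mass $X$ evenly over its first corridor. Then $\tau=4X/3$. The transfers and handovers of Appendix B, with $d_g=0$, give a solution that is nonempty at time $25LX/26$. It is the only solution, by the comparison principle in Appendix C. ∎

## 8. Conclusion

In bounded networks with $1\le k\le n^{1-\varepsilon}$ fixed-time intersections, B-MP guarantees a $\Theta(1/(k\log n))$ fraction of capacity. In the worst case, a platoon blocks traffic once each time it is diluted by a constant factor, and every fixed-time signal lets this process start again.

For $k=n^{1-o(1)}$ our two bounds differ, by the ratio of $\log n$ to $\log(2n/k)$, and we have not closed this gap. The matching networks have long routes and large constants, and we do not claim that they are planar. The efficiency on ordinary street grids remains open.

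## Appendix A. Proof of Lemma 1

Take $s=0$, and let $d(j)$ be the conditional mean of the departures in slot $j$. The process
$$Q(t)-Q(0)-\lambda t+(I-P^{\mathsf T})\sum_{j<t}d(j)$$
is a martingale with bounded increments. By Azuma's inequality, for large $x$ its norm stays below $x^{2/3}$ on $[0,xT]$ with probability at least $1-e^{-x^{1/4}}$.

It suffices to show that every sequence of such paths with $x\to\infty$ has a subsequence whose rescaling converges uniformly to a fluid solution. By Arzelà–Ascoli, a subsequence of the rescaled pairs $(Q,\sum d)$ converges to a Lipschitz pair $(\bar Q,\bar D)$, which satisfies (F1). A green movement with a long queue has $d_e(j)=\mu_e$. Periodicity of the plans then gives (F3).

To prove (F2), fix a connected $v$ and a time $t<T$. Let $h_v\ge0$ be the maximum phase pressure under $\bar W(t)$. Choose $\epsilon$ so small that, for large $x$, every phase selected in slots $[xt,x(t+\epsilon)]$ is also a maximizer under $\bar W(t)$, and every queue with $\bar Q_e(t)>0$ stays of order $x$.

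All superframes that meet $[0,xT]$ have length $O(x^\beta)$. This includes the one in progress at time 0, whose initial mass $x'$ satisfies $x'\le x+O(1+x'^\beta)$. So, after $o(x)$ slots of our interval, the phase in force is a maximizer under $\bar W(t)$. Such a phase contains no movement with $\bar W_e(t)<0$, and its movements with $\bar W_e(t)>0$ have long queues. Hence $\sum_{e\in v}d_e(j)\bar W_e(t)=h_v$ in every later slot of the interval outside switch-overs. If $h_v=0$, this also holds during switch-overs.

Suppose $h_v>0$. At each selection, the chosen phase has a pressure $\Pi$ of order $x$, and $cx^{-\alpha}\le B_v\le\zeta T_S$ for some $c>0$. Phase pressures change by at most a constant $C$ per slot. A switch triggered $\Delta$ slots later requires
$$(1+B_v)(\Pi-C\Delta)<\Pi+C\Delta,$$
so $\Delta=\Omega(x^{1-\alpha})$. There are thus $O(x^\alpha)$ such switches, and $O(x^{1-\beta})$ superframe boundaries. Switch-overs take $o(x)$ slots in total.

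In both cases, $\sum_{e\in v}\bar W_e(t)\bar D_e(\cdot)$ grows at rate $h_v$ on $[t,t+\epsilon]$. This gives (F2) at every point of differentiability. ∎

## Appendix B. Proof of Lemma 5

Call $\mu_eW_e$ the *score* of $e$. All scores at connected intersections will be nonnegative. If the top score at an intersection is positive, (F2) says that only top-scoring movements carry flow and that $\sum_ed_e/\mu_e=1$. If all scores are zero, it allows any flows with $\sum_ed_e/\mu_e\le1$.

A flat stretch stays flat when the flows along it interpolate linearly between its inflow and its outflow. We use these flows in every flat stretch, so we need only specify the flows at its ends. All corridors stay flat and all flows are at most 3. The pumps pass on their inflow and stay empty.

The solution runs through the following periods: wait, release, handover 0, transfer 1, handover 1, …, transfer $J$, handover $J$, wait.

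**Wait.** Take $d_z=2$ and $d_{g_{J+1}}=0$ until $2Q_z=3\theta$. Let $x_0\ge x$ be the mass of the entry section at that moment.

**Release.** Write $g=g_{J+1}$. Maintain the tie $2Q_z=3\theta$ by taking
$$d_z/2+d_g/3=1,\qquad 2d_z=3(d_g-\lambda_0)/N_* .$$
This gives $2.9\le d_g\le3$. The entry section and $z$ empty simultaneously. Afterwards, arrivals pass straight into block 0 at rate $\lambda_0$.

Throughout the release, take $d_{b_0}=1$ and $d_{a_0}=0$. Let $u$ and $w$ be the levels of the two corridors of block 0. The scores of $b_0$ and $a_0$ are $u-w$ and $3w$. While the entry section drains, $u$ grows at rate at least $1.9/1000$ and $w$ at rate $10^{-5}$, so $u>4w$. Later $u$ decreases, and the release ends when $u=4w$.

Let $X$ be the mass of block 0 at that moment. Then $u=4w=X/(26p_0)$, and $b_0$ has carried $25X/26$. So $X=x_0+25\lambda_0X/26$, which gives $x_0\le X\le2x_0$.

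We will show, inductively, that successive handovers start $25X/26$ apart and last less than $X/2$. Until handover $J$ ends, the entry section therefore holds at most $\lambda_0(J+1)X\le5X$. Its highest level $\theta$, which is that of its first corridor, satisfies
$$3\theta\le15X/N<X/(600\bar p).\tag{4}$$

**Handover $i$, for $0\le i\le J$.** Write $p=p_i$. At the start:

- the block is flat at level $u$ up to $b_i$;
- the next corridor has level $w$, and $u=4w=X/(26p)$;
- all other queues outside the entry section are empty;
- the entry section is flat up to $g_i$ and empty beyond it (for $i=0$, it is empty).

So $b_i$ and $a_i$ share the score $\pi=u-w$, whose initial value is $\pi_0=3X/(104p)$. We maintain this tie while $\pi$ decreases to zero. At $v_{i+1}$, all service goes to $b_{i+1}$, or to $z$ if $i=J$.

Write $d_b,d_a,d_g$ for the flows at $v_i$, and let $\omega=-\pi'$. For now, treat $d_g\in[0,0.01]$ as a parameter and put $c=1-d_g/3$. Let $\iota$ be the growth rate of the queue just after $a_i$. It is $0$ if that queue is a pump, and $d_a-1$ otherwise. The required equations are
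$$d_b+\frac{d_a}3=c,\qquad\omega=\frac{101d_b-d_a}{100p},\qquad\frac\omega3=\iota+\frac{d_a-d_b}{100p}.$$
They have the following solutions.

- If a pump follows, then $d_b=3c/29$, $d_a=78c/29\in[2.6,2.7]$ and $\omega=9c/(116p)$.
- Otherwise, $d_a-1=(26c-29/3)/(75p+29/3)\in[0.2/p,\,0.25/p]$. Then $d_b\in[0.66,0.67]$ and $\omega\in[0.65/p,\,0.67/p]$.

In both cases $0.07/p\le\omega\le1/p$. The handover thus lasts less than $X/2$, and $\pi$ takes at least $X/70$ to fall to $\pi_0/2$.

For $i=0$ there is no gate, and $d_g=0$. For $i\ge1$, take $d_g=0$ while $\pi>3\theta$. By (4), this holds at least until $\pi=\pi_0/2$. Once $\pi=3\theta$, the gate joins the tie. There are $N_i=N+10(i-1)$ queues up to $g_i$ and ten in the next corridor, so the tie requires
$$d_g\Big(\frac1{10}+\frac1{N_i}\Big)=\frac\omega3+\frac{\lambda_0}{N_i}.$$
Since $\omega$ is continuous in $d_g$ and $0<\omega\le10^{-3}$, this has a solution in $(0,0.01)$.

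We now check (F2) at $v_{i+1}$. Let $t$ be the time since the handover began. If $i<J$, the queue of $b_{i+1}$ is at least $t/p_{i+1}$, and the next corridor has level $t/(100p_{i+1})$. So $b_{i+1}$ outscores $a_{i+1}$ and has score at least $t/(2\bar p)$. If $i=J$, then $Q_z\ge0.6t$, and the same lower bound holds for the score of $z$.

For $i=0$, the gate $g_1$ has score $3\lambda_0t/N<t/(2\bar p)$. For $i\ge1$, the gate $g_{i+1}$ has score zero until $g_i$ opens, which happens at some $t\ge X/70$. After that its score is at most $3\theta$, which is less than $X/(140\bar p)$ by (4). Thus $g_{i+1}$ is strictly outscored at all $t>0$.

All other connected intersections have zero scores, and their flows are feasible. Indeed, at an earlier stage $j$ of the same block, interpolation gives $d_{b_j}\le1/101$, $d_{a_j}\le1$ and $d_{g_j}\le0.04$. Elsewhere at most one movement carries flow, and its rate is 3.

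When $\pi=0$, the entry section is flat up to $g_{i+1}$. If a pump follows $a_i$, the block is now empty. Otherwise it is flat up to $b_{i+1}$.

**Transfer $i$, for $1\le i\le J$.** Continue with $d_{b_i}=1$ and $d_{a_i}=d_{g_i}=0$. Let $t$ be the time since handover $i-1$ began. By conservation of mass, the levels before and after $b_i$ are
$$u=\frac{X-t}{p_i},\qquad w=\frac t{100p_i}.$$
We have $u>4w$ until $t=25X/26$. Also $u-w\ge3X/(104p_i)>3\theta$ by (4). So $b_i$ has the top score. The other intersections are feasible as before. At $t=25X/26$, the state is the one required for handover $i$.

**End of the cycle.** Handover $J$ starts $25JX/26$ after handover 0. By then the entry section holds $100X/26>3x$, and none of the mass $X$ has left. In particular, $|Q|\ge x$ throughout the cycle.

When handover $J$ ends, all blocks are empty, the entry section is flat, and $Q_z\ge0.6X/70>3\theta$. Wait until $Q_z=3\theta$. The state is then $x'H$ with $x'\ge3x$. The total time is $O(|Q(0)|)$. ∎

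## Appendix C. Proof of Lemma 6

Two facts hold in every fluid solution.

*Empty pumps stay empty*, because their inflow is at most $3=c_f$.

*Flat corridors stay flat.* For a private movement $e$, $W_e'$ is the sum of the two neighboring flows minus $2d_e$. Those flows lie in $[0,3]$. So $W_e'\le0$ when $W_e>0$, and $W_e'\ge0$ when $W_e<0$.

We also use a local form of the nonexpansiveness in [15].

**Comparison principle.** Let $Q$ and $\tilde Q$ be fluid solutions with empty pumps. Suppose that they agree initially on a union $\mathcal A$ of sections, and that:

- each section in $\mathcal A$ has the same inflow in both solutions;
- at each intersection lying partly in $\mathcal A$, either the movements inside $\mathcal A$ carry no flow in both solutions, or those outside carry none in both.

Then the solutions agree on $\mathcal A$, and so do their flows there. To see this, note that
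$$\frac12\frac d{dt}\sum_{e\in\mathcal A}(Q_e-\tilde Q_e)^2=-\sum_{e\in\mathcal A}(d_e-\tilde d_e)(W_e-\tilde W_e).$$
Each intersection contributes to the last sum either zero or the sum over all its movements, which is nonnegative by (F2).

Let $\tilde Q$ be the solution of Appendix B, and suppose that $Q$ agrees with it at time $t_0$. By continuity, it suffices to show that they agree for a short time afterwards. Below, $t$ is the time since $t_0$, and $D$ counts flow since $t_0$.

**Case 1: $t_0$ lies in a wait, a transfer or a handover, but is not the first instant of handover 0.**

Some gate $g_j$ is strictly outscored, and the entry section is empty beyond it. In a wait, $j=J+1$. In transfer $i$ and at the first instant of handover $i$, $j=i$. Later in handover $i$, $j=i+1$.

For a short time, $g_j$ and all later gates carry no flow in either solution. The blocks before that of stage $i$ therefore stay empty. In a wait, all blocks do. Apply the comparison principle to the entry section together with the block of stage $i$, or to the entry section alone in a wait. Then apply it to each later section in turn.

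**Case 2: $t_0$ lies in the release, after its first instant.**

Here $a_0$ is strictly outscored, so the blocks after block 0 stay empty for a short time. Apply the principle to the entry section together with the terminal, and then to block 0.

**Case 3: $t_0$ is the first instant of the release.**

Write $g=g_{J+1}$. For small $t$, $D_z/2+D_g/3=t$. All blocks were empty at $t_0$, so the inflow to $z$ is at most $D_{b_0}\le t$. By flatness, $Q_g$ has fallen by at most $D_g/10$.

Consider the last time up to $t$ at which $2Q_z\ge3Q_g$. Movement $z$ is not served after that time, and equality held at $t_0$. Hence $D_z\le t+0.15D_g$, which gives $D_g\ge1.2t$.

In block 0 we therefore have $u\ge0.2t/1000>4t/10^5\ge4w$. So $a_0$ carries no flow, and the argument of Case 2 applies.

**Case 4: $t_0$ is the first instant of handover 0.**

The entry section is empty at $t_0$, so block 0 receives at most $\lambda_0t$. For small $t$, $D_{b_0}+D_{a_0}/3=t$.

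Consider the last time up to $t$ at which $u\ge4w$. Movement $b_0$ is not served after that time, and equality held at $t_0$. Hence $D_{b_0}\le\lambda_0t+0.04D_{a_0}\le0.16t$, which gives $D_{a_0}\ge2t$.

The corridor ending at $b_1$ thus has level at least $t/1000$, and the next corridor has level at most $t/10^5$. The score of $g_1$ is at most $3\lambda_0t/N$. So $b_1$ strictly outscores $g_1$ for small $t>0$, and the argument of Case 1 applies with $i=0$ and $j=1$. ∎
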